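\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Distributed Matching\\ with Batch Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely an exact rejection sampler with batches of $N$ proposals can approach the Poisson Matching Lemma (PML). Phan and Khisti (2025) showed that Ensemble Rejection Sampling (ERS) approaches it at rate $1/N$, provided that the density ratios are bounded by $\omega$ and have finite inverse moments. We introduce a greedy version of ERS that approaches it exponentially fast and needs neither assumption. For ratios bounded by $\omega\ge4$, its relative loss is at most $(1-2/\omega)^N$. We then prove a converse: every batch rejection sampler has worst-case loss at least $\frac1{288}(1-2/\omega)^N-2/\sqrt\omega$. For large $\omega$, the optimal batch size for loss $\epsilon$ is therefore $\frac\omega2(\ln\frac1\epsilon+O(1))$, whereas ERS needs order $\omega/\epsilon$. For samplers that treat all batches alike, we find the exact limiting optimum, which is a fraction $1/(1+e^{-N/\omega})$ of the PML bound. As an application, we obtain a batch scheme for Wyner--Ziv compression that meets the PML error bound at every batch size.
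\end{abstract}

\section{Introduction}

In distributed matching, two parties share proposals drawn from a distribution $Q$. They select samples $Y_A\sim P^A$ and $Y_B\sim P^B$, each knowing only its own target, and want the selections to agree. Write $a=dP^A/dQ$, $b=dP^B/dQ$ and $r=a(y)/b(y)$. The Poisson Matching Lemma (PML) \cite{LA} gives a scheme with
\[
\Pr(Y_A=Y_B\mid Y_A=y)\ge(1+r)^{-1},
\]
and many one-shot coding theorems follow from this inequality. The scheme minimizes a score over infinitely many proposals. The search can be stopped if a bound on the ratio is known. If the ratio is unbounded, no finite prefix determines the winner.

Phan and Khisti \cite{PK} studied how much of this performance is available to rejection samplers, which either accept a proposal from the current batch or discard the batch for good. Their main result concerns Ensemble Rejection Sampling (ERS) \cite{DDR}. For $a,b\le\omega$ and batch size $N\ge3$, it reads
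\begin{equation}\label{eq:PK}
\Pr(Y_A=Y_B\mid Y_A=y)\ge\frac1{1+\mu(b)+r(1+\mu(a))},\qquad
\mu(a)=\frac\omega N\Big[1+\Big(2+\frac{\omega}{N-1}\Big)\E_Q\frac1a\Big].
\end{equation}
The inverse moment is restrictive. It is infinite if the target vanishes on a set of positive $Q$-measure. It is also infinite if both distributions are Gaussian and the target has at most half the variance of $Q$, as in the Gaussian experiments of \cite{PK}. In these cases \eqref{eq:PK} is vacuous. Otherwise its loss relative to the PML bound decays only like $1/N$.

This work removes the assumptions and finds the optimal decay. Our contributions are the following.
\begin{enumerate}
\item We propose Greedy ERS (GERS), which is exact and terminates almost surely for every target $P\ll Q$. It satisfies
\[
\Pr(Y_A=Y_B\mid Y_A=y)\ge\frac{1-\big(1+\frac1{a(y)}+\frac1{b(y)}\big)^{-N}}{1+r}.
\]
This strictly improves \eqref{eq:PK} for every $N$. GERS also keeps the runtime bound of ERS and has a near-optimal coding cost (Propositions \ref{prop:gers} and \ref{prop:match}).
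\item We prove a converse for all batch rejection samplers. As $\omega\to\infty$ with $N/\omega$ fixed, the optimal worst-case loss lies between $\frac1{288}e^{-2N/\omega}$ and $e^{-2N/\omega}$ (Proposition \ref{prop:converse}).
\item We show that ERS itself needs no inverse moment, but that its loss is indeed about $\omega/N$. We also find the optimal constant for the class of memoryless samplers, to which ERS belongs, and apply the sampler attaining it to distributed compression (Propositions \ref{prop:ers}--\ref{prop:wz}).
\end{enumerate}

\section{Related Work}

\emph{Channel Simulation.} GERS combines two known ideas: the Poisson functional representation \cite{LEG}, and the residual update of greedy rejection sampling (GRS) \cite{HJMR,FT}. On its own, GRS can have a vanishing matching probability even at $r=1$ \cite{PK}. Our memoryless sampler repeats the \emph{uniform race} of Shin, Pang and Jun \cite{SPJ}, who study it for approximate sampling by a single party. They show that its winner is exact when it passes the usual rejection test; our contribution there is the matching analysis and its converse. The effect of causality on runtime and code length is studied in \cite{LV,GF}. Sharper coding costs than ours are known for other samplers \cite{FHAL}.

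\emph{Distributed Compression.} Besides the PML and \eqref{eq:PK}, matching lemmas are known for importance sampling \cite{PKL}, whose output is biased, and for lists \cite{RPK}. Bavarian et al.\ \cite{BGH} use random sets to prove a converse for unrestricted correlated sampling. Our converse also tests the samplers on independent sparse targets, and it uses a sequential form of Border's feasibility inequalities for auctions \cite{Border}. We know of no earlier matching converse for general batch samplers.

\section{Problem Setup}

Let $Q$ be a distribution on a standard Borel space. We identify a target $P\ll Q$ with its ratio $a=dP/dQ$, and $\E_Q$ averages over $Y\sim Q$. The symbol $\log$ has base 2. We often use the concave, nondecreasing function
\[
\psi(t)=1-(1-t)_+^N,\qquad t\ge0 .
\]

\subsection{Batch Rejection Samplers}
The common randomness is $W=(\Xi,Y_1,Y_2,\dots)$, where the $Y_k$ are i.i.d.\ from $Q$ and the auxiliary variable $\Xi$ is independent of them. Batch $i$ consists of $Y_{ij}=Y_{(i-1)N+j}$ for $1\le j\le N$. Let $\mathcal F_i=\sigma(\Xi,Y_1,\dots,Y_{iN})$.

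\begin{definition}
An \emph{$N$-batch sampler} assigns to each target $a$ in a given class an almost surely finite index $K(a)$, such that $Y_{K(a)}$ has the target distribution and $\{K(a)=k\}\in\mathcal F_{\lceil k/N\rceil}$ for every $k$.

The sampler is \emph{memoryless} if $\Xi=(\Xi_1,\Xi_2,\dots)$ is i.i.d.\ and one rule, depending on $a$, is applied to $(\Xi_i,Y_{i1},\dots,Y_{iN})$ for $i=1,2,\dots$ until it accepts a proposal.
\end{definition}

Standard rejection sampling (RS) and ERS are memoryless. GRS is a $1$-batch sampler that is not memoryless.

\subsection{Distributed Matching}
\textbf{Without Communication.} The parties have targets $a$ and $b$, and may use different samplers. They select indices $K_A,K_B$ and output $Y_A=Y_{K_A}$ and $Y_B=Y_{K_B}$. Define
\[
J_{a,b}(y)=\sum_{k\ge1}\Pr(K_A=K_B=k\mid Y_k=y),
\]
where conditioning means substituting $y$ for $Y_k$. Then $\Pr(K_A=K_B,\,Y_A\in dy)=J_{a,b}(y)Q(dy)$. Hence $\Pr(Y_A=Y_B\mid Y_A=y)\ge J_{a,b}(y)/a(y)$, with equality when $Q$ is nonatomic.

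Throughout, $y$ is a point with $a(y),b(y)>0$, and
\[
r=\frac{a(y)}{b(y)},\qquad m=\E_Q\max\{a(Y),r\,b(Y)\},\qquad\text{so that}\quad \max\{1,r\}\le m\le1+r .
\]
The exact index-matching probability of the Poisson scheme is $1/m$ \cite{LA}.

\textbf{With Communication.} Following \cite{LA,PK}, the encoder observes $X$, independent of $W$, and uses a target $a_X$. The decoder observes $Z$, where $Z-(X,Y_A)-W$ is a Markov chain, and uses a target $b_Z$. By Fubini's theorem, the law of $(X,Y_A,Z)$ restricted to $\{K_A=K_B\}$ is
$J_{a_x,b_z}(y)P_X(dx)Q(dy)P_{Z|X,Y}(dz|x,y)$. Thus
\begin{equation}\label{eq:cond}
\Pr(Y_A=Y_B\mid Y_A=y,X=x,Z=z)\ge J_{a_x,b_z}(y)/a_x(y).
\end{equation}
Our lower bounds on $J$ hold at every $y$, so they cover both settings. We state them with $a=a_x$ and $b=b_z$.

\subsection{Bounding Condition and Efficiency}
\begin{definition}
Let $Q$ be nonatomic and $\omega>1$. A pair of samplers achieves \emph{efficiency} $\rho\in[0,1]$ if $\Pr(Y_A=Y_B\mid Y_A=y)\ge\rho/(1+r)$ almost surely for all targets $a,b\le\omega$. Equivalently,
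\begin{equation}\label{eq:eff}
J_{a,b}\ge\rho\,\frac{ab}{a+b}\qquad Q\text{-a.e. on }\{a>0,\,b>0\}.
\end{equation}
We write $\rho^*(N,\omega)$, $\rho_{\rm mem}(N,\omega)$ and $\rho_{\rm ERS}(N,\omega)$ for the supremum of the efficiencies achieved by $N$-batch samplers, by memoryless $N$-batch samplers, and by ERS. The \emph{loss} is $1-\rho$.
\end{definition}

\section{Memoryless Rejection Sampling}

\subsection{Ensemble Rejection Sampling}
In batch $i$, ERS takes as candidate the index $j$ minimizing $S_{ij}/a(Y_{ij})$, where the $S_{ij}\sim\mathrm{Exp}(1)$ are i.i.d.\ and shared. It accepts if a shared uniform variable $U_i$ satisfies
\[
U_i\le\frac{\sum_{l}a(Y_{il})}{\sup a+\sum_{l\ne j}a(Y_{il})}.
\]
The output is exact \cite{DDR}. Our first result removes the inverse moment from \eqref{eq:PK} and identifies the leading term of the loss for large $\omega$.

\begin{proposition}\label{prop:ers}
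Let $a,b\le\omega$, $N\ge2$ and $\delta=\omega/N$. Then ERS satisfies
\[
\Pr(Y_A=Y_B\mid Y_A=y,X=x,Z=z)\ge\frac{1-\delta-6\delta^{3/2}}{m}.
\]
Conversely, $\rho_{\rm ERS}(N,\omega)\le N/(N-1+\omega)$.

Proof: See Appendix \ref{app:ers}.
\end{proposition}

Faster convergence therefore requires a different sampler.

\subsection{The Optimal Memoryless Sampler}
\textbf{Sample Selection.} Give each proposal a shared, independent uniform variable $U_{ij}$ and the score $\omega U_{ij}/a(Y_{ij})$. The \emph{race sampler} stops at the first batch that contains a score of at most $1$. It outputs the proposal with the smallest score in that batch. For $N=1$ this is standard RS.

\begin{proposition}\label{prop:mem}
For targets $a,b\le\omega$ and every $N\ge1$, the race sampler is exact and
\begin{equation}\label{eq:race}
\Pr(Y_A=Y_B\mid Y_A=y,X=x,Z=z)\ge\frac1m\cdot\frac{\psi(1/\omega)}{\psi(2/\omega)}.
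\end{equation}
Moreover, with $q=(1-1/\omega)^N$,
\begin{equation}\label{eq:mem}
\max\Big\{1-q,\ \frac{1-1/(2\omega)}{1+q}\Big\}\le\rho_{\rm mem}(N,\omega)\le\frac1{1+q}.
\end{equation}

Proof: See Appendices \ref{app:race} and \ref{app:memconv}.
\end{proposition}

Thus $\rho_{\rm mem}\to1/(1+e^{-\tau})$ when $\omega\to\infty$ and $N/\omega\to\tau$. For each fixed $\omega$, the optimal memoryless loss is $(1+o(1))(1-1/\omega)^N$ as $N\to\infty$.

\subsection{Lossy Compression with Side Information}
Suppose that the encoder runs the race sampler and, as proposed for ERS in \cite{PK}, sends its batch index $i$. The decoder outputs the proposal minimizing $U_{ij}/b(Y_{ij})$ in that batch. It needs neither a bound on $b$ nor its normalizing constant.

In the Wyner--Ziv problem \cite{WZ}, the encoder simulates $P_{Y'|X}$ and the decoder has side information $X'$, where $X'-X-Y'$. As in \cite{LA,PK}, each proposal carries a uniform hash in $[1{:}\mathcal V]$, and the encoder also sends the hash of its selection. We write $\imath$ for information density.

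\begin{proposition}\label{prop:wz}
Let $a\le\omega$ and let $b$ be any target. With batch index communication, for every $N\ge1$,
\[
\Pr(Y_A=Y_B\mid Y_A=y,X=x,Z=z)\ge\frac1m\cdot\frac{\psi(m/\omega)}{\psi(1/\omega)}\ge\frac1m .
\]
Consequently, if $dP_{Y'|X=x}/dQ_{Y'}\le\omega$ for all $x$, the Wyner--Ziv scheme satisfies
\[
\Pr(Y'_A\ne Y'_B)\le\E\Big[1-\big(1+\mathcal V^{-1}2^{\imath(Y';X)-\imath(Y';X')}\big)^{-1}\Big].
\]
Sending the batch index costs $1/\psi(1/\omega)$ bits on average, which is below $1.59$ when $N\ge\omega$.

Proof: See Appendix \ref{app:wz}.
\end{proposition}

The corresponding result of \cite{PK} has an extra $\epsilon$ in the error bound, a threshold on $N$ that depends on $\epsilon$ and the inverse moment, and an overhead bound of $4$ bits.

\section{Greedy Ensemble Rejection Sampling}

A memoryless sampler has the same output distribution in every batch. It must therefore postpone part of the mass of every point, including points of small ratio that the first batch could have served. GERS postpones only the mass that the Poisson scheme would have selected after $N$ proposals.

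\subsection{Channel Simulation with GERS}
\textbf{Setup and Definitions.} Independently for each batch $i$, the parties share the first $N$ arrival times $T_{i1}<\dots<T_{iN}$ of a unit-rate Poisson process, and an independent uniform variable $U_i$. For a target $a$, define
\[
p_a(y)=\frac1{\E_Q\max\{a(y),a(Y)\}},\qquad a_1=a,\qquad
a_{i+1}=\frac{a_i(1-p_{a_i})^N}{\E_Q[a_i(1-p_{a_i})^N]}.
\]
The sequence $(a_i)$ is deterministic. If a normalizer vanishes, the next batch is almost surely never reached.

\textbf{Sample Selection.} In batch $i$, let $\Theta=\min_jT_{ij}/a_i(Y_{ij})$ and take the minimizer as candidate. Accept it if $\Theta<\infty$ and
\begin{equation}\label{eq:accept}
U_i\le\exp\big(-\E_Q[(\Theta\,a_i(Y)-T_{iN})_+]\big).
\end{equation}
Otherwise move to batch $i+1$. No bound on the ratio is used.

\begin{proposition}\label{prop:gers}
For every $N\ge1$, GERS is an $N$-batch sampler for all targets $P\ll Q$. If $a\le\omega$, it examines at most $N-1+\omega$ proposals on average. With $Q=P_Y$, it simulates a channel $P_{Y|X}$ at coding cost
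\[
R\le I(X;Y)+\log(I(X;Y)+1)+7 .
\]

Proof: See Appendix \ref{app:gers}.
\end{proposition}

For ERS, \cite{PK} gives the same runtime bound and the cost $I(X;Y)+2\log(I(X;Y)+8)+12$. Unlike ERS and the race sampler, GERS has to evaluate expectations under $Q$, as GRS does.

\subsection{Distributed Matching Probabilities}
\begin{proposition}\label{prop:match}
For arbitrary targets $a,b$ and every $N\ge1$, GERS satisfies
\begin{equation}\label{eq:main}
\Pr(Y_A=Y_B\mid Y_A=y,X=x,Z=z)\ge\frac{1-\big(1+\frac m{a(y)}\big)^{-N}}{m}\ge\frac{1-\big(1+\frac1{a(y)}+\frac1{b(y)}\big)^{-N}}{1+r}.
\end{equation}
If $a,b\le\omega$ and $\omega\ge4$, this probability is also at least $\big(1-(1-2/\omega)^N\big)/(1+r)$.

Proof: See Appendix \ref{app:match}.
\end{proposition}

\begin{remark}
The last expression in \eqref{eq:main} depends only on the two ratios at $y$. It is close to the PML bound once $N\gg\min\{a(y),b(y)\}$. If $a,b\le\omega$, Bernoulli's inequality shows that it is at least $[(1+\frac\omega{2N})(1+r)]^{-1}$, whereas the right side of \eqref{eq:PK} is at most $[(1+\frac\omega N)(1+r)]^{-1}$.
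\end{remark}

\subsection{Optimality}
The following converse places no restriction on the runtime, computation or auxiliary randomness of the samplers.

\begin{proposition}\label{prop:converse}
For every nonatomic $Q$, every $\omega\ge4$ and every $N\ge1$,
\begin{equation}\label{eq:conv}
\frac1{288}\Big(1-\frac2\omega\Big)^N-\frac2{\sqrt\omega}\ \le\ 1-\rho^*(N,\omega)\ \le\ \Big(1-\frac2\omega\Big)^N .
\end{equation}
In addition,
\begin{equation}\label{eq:small}
\frac12\le\rho^*(N,\omega)\le\frac12\Big(1+\sqrt{N/\omega}\Big)^2 .
\end{equation}

Proof: See Appendices \ref{app:large} and \ref{app:small}.
\end{proposition}

\begin{remark}
Let $0<\epsilon<1/2$ and $\omega\ge4/\epsilon^2$. For loss at most $\epsilon$, the condition $(1-2/\omega)^N\le\epsilon$ is sufficient and $(1-2/\omega)^N\le576\epsilon$ is necessary. The optimal batch size is thus $\frac\omega2(\ln\frac1\epsilon+O(1))$. Memoryless samplers need $\omega(\ln\frac1\epsilon+O(1))$, and ERS needs $\Theta(\omega/\epsilon)$. By \eqref{eq:small}, batches of size $o(\omega)$ cannot improve asymptotically on the efficiency $1/2$ of standard RS.
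\end{remark}

\section{Numerical Comparison}
Table \ref{tab} evaluates our formulas as $\omega\to\infty$ with $\tau=N/\omega$ fixed. No simulation is involved. The first row uses the smallest possible inverse moments, which equal $1$.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
& Formula & $\tau=1$ & $\tau=2$ & $\tau=4$\\
\midrule
Guarantee \eqref{eq:PK}, at best & $(1+3/\tau+1/\tau^2)^{-1}$ & 0.200 & 0.364 & 0.552\\
ERS, upper bound & $\tau/(1+\tau)$ & 0.500 & 0.667 & 0.800\\
Best memoryless sampler & $1/(1+e^{-\tau})$ & 0.731 & 0.881 & 0.982\\
GERS, lower bound & $1-e^{-2\tau}$ & 0.864 & 0.981 & 0.9996\\
\bottomrule
\end{tabular}
\caption{Efficiency relative to the PML bound, without batch index communication.}\label{tab}
\end{table}

\section{Conclusion}
Batch rejection sampling can approach the PML exponentially fast for arbitrary targets $P\ll Q$. For large $\omega$, the optimal worst-case loss has order $e^{-2N/\omega}$ in general and $e^{-N/\omega}$ for memoryless samplers. Two questions remain open. One is the constant in \eqref{eq:conv}. The other is the range where $N$ exceeds about $\frac14\omega\ln\omega$, in which the additive term makes the lower bound in \eqref{eq:conv} vacuous.

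\begin{thebibliography}{99}
\bibitem{BGH} M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan. Optimality of correlated sampling strategies. arXiv:1612.01041, 2016.
\bibitem{Border} K. C. Border. Implementation of reduced form auctions: a geometric approach. \emph{Econometrica}, 59(4):1175--1187, 1991.
\bibitem{DDR} G. Deligiannidis, A. Doucet and S. Rubenthaler. Ensemble rejection sampling. arXiv:2001.09188, 2020.
\bibitem{FHAL} G. Flamich, S. Hill, F. Alajaji and T. Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.
\bibitem{FT} G. Flamich and L. Theis. Adaptive greedy rejection sampling. arXiv:2304.10407, 2023.
\bibitem{GF} D. Goc and G. Flamich. On channel simulation with causal rejection samplers. In \emph{IEEE ISIT}, 2024.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. In \emph{IEEE CCC}, pages 10--23, 2007.
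\bibitem{LA} C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inf. Theory}, 67(5):2624--2651, 2021.
\bibitem{LEG} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 64(11):6967--6978, 2018.
\bibitem{LV} J. Liu and S. Verd\'u. Rejection sampling and noncausal sampling under moment constraints. In \emph{IEEE ISIT}, 2018.
\bibitem{PK} B. Phan and A. Khisti. Channel simulation and distributed compression with ensemble rejection sampling. In \emph{NeurIPS}, 2025. arXiv:2510.05552.
\bibitem{PKL} B. Phan, A. Khisti and C. Louizos. Importance matching lemma for lossy compression with side information. In \emph{AISTATS}, pages 1387--1395, 2024.
\bibitem{RPK} J. Rowan, B. Phan and A. Khisti. One-shot broadcast joint source-channel coding with codebook diversity. arXiv:2601.10648, 2026.
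\bibitem{SPJ} S. Shin, J. Pang and K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
\bibitem{WZ} A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans. Inf. Theory}, 22(1):1--10, 1976.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:ers}}\label{app:ers}
By \eqref{eq:cond}, it suffices to bound $mJ_{a,b}(y)/a(y)$. This quantity is symmetric in the two parties, so assume $\alpha:=a(y)\le b(y)$, that is, $r\le1$. We may also assume $1-\delta-6\delta^{3/2}>0$.

\textbf{Proof Step 1: The first batch.} Put $n=N-1$ and
\[
A=\sum_{j=2}^Na(Y_j),\quad B=\sum_{j=2}^Nb(Y_j),\quad C=\min\{A,B\},\quad G=\alpha+\sum_{j=2}^N\max\{a(Y_j),rb(Y_j)\}.
\]
Condition on $Y_1=y$ and on $Y_2,\dots,Y_N$. Both candidates equal $1$ when $S_{1j}>S_{11}\max\{a(Y_j),rb(Y_j)\}/\alpha$ for all $j\ge2$, which has probability $\alpha/G$. Both parties then accept if $U_1\le w:=(\alpha+C)/(\omega+C)$. By symmetry of the indices,
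\[
J_{a,b}(y)/\alpha\ge N\,\E[w/G].
\]

\textbf{Proof Step 2: Moments of $w$.} Let $\lambda_j=a(Y_j)$ for $N+1$ i.i.d.\ proposals $Y_0,\dots,Y_N$, and let $\Lambda$ be their sum. With the convention $0/0=0$, we have $\sum_{i\ne j}\lambda_i\lambda_j/(\Lambda(\Lambda-\lambda_i))\le1$. Hence, by symmetry,
\[
\frac1{N(N+1)}\ge\E\frac{\lambda_0\lambda_1}{(\lambda_0+\lambda_1+A)(\lambda_1+A)}\ge\E\frac1{2(\omega+A)^2}.
\]
So $\E(\omega+A)^{-2}\le2/N^2$, and likewise for $B$. Since $1-w=(\omega-\alpha)/(\omega+C)$, this gives $\mathrm{Var}(w)\le\E(1-w)^2\le4\delta^2$. Next,
\[
\frac{\omega+n}{\omega+C}\le1+\frac{|A-n|}{\omega+A}+\frac{|B-n|}{\omega+B}.
\]
Both $A$ and $B$ have mean $n$ and variance at most $n\omega$. The Cauchy--Schwarz inequality and $\omega+n\ge N$ give $\E(\omega+C)^{-1}\le(1+2\sqrt{2\delta})/N$. Therefore
\[
\E w\ge1-(\omega-\alpha)/N-2\sqrt2\,\delta^{3/2}.
\]

\textbf{Proof Step 3: The lower bound.} We have $\bar G:=\E G=\alpha+nm$ and $\mathrm{Var}(G)\le n\omega m$, so $\mathrm{Var}(G)/\bar G^2\le2\delta$. The tangent bound $1/G\ge(2\bar G-G)/\bar G^2$ yields
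\[
Nm\,\E\frac wG\ge\frac{Nm}{\bar G}\Big(\E w-\frac{\mathrm{Cov}(w,G)}{\bar G}\Big)
\ge\Big(1-\frac\alpha N\Big)\Big(1-\frac{\omega-\alpha}N-4\sqrt2\,\delta^{3/2}\Big)\ge1-\delta-6\delta^{3/2}.
\]

\textbf{Proof Step 4: The upper bound.} Take $b\equiv1$, so that party $B$ always accepts the first batch. For small $\eta>0$, let $a$ equal $\eta$ on a set of measure $\eta$, equal $\omega$ on a set of measure $\eta(1-\eta)/(\omega-1)$, and equal $1$ elsewhere. The batch acceptance probability $\Delta$ of party $A$ tends to $N/(N-1+\omega)$ as $\eta\to0$. The output of a memoryless sampler is independent of its batch index. On $\{a=\eta\}$, efficiency $\rho$ therefore forces $\rho/(1+\eta)\le\Delta$. Let $\eta\to0$. \qed

\section{Analysis of the Race Sampler}
\subsection{Achievability in Proposition \ref{prop:mem}}\label{app:race}
For $t\le1$, a proposal lies in $dy$ and has score at most $t$ with probability $t\,a(y)Q(dy)/\omega$. Given any score in $[0,1]$, the proposal thus has the target distribution. The selection depends only on the scores, so it is exact, as observed in \cite{SPJ}.

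Fix $Y_1=y$ and write $U_{11}=ta(y)/\omega$. The two parties give this proposal the scores $t$ and $rt$. Both are at most $1$ when $t\le t_0:=\min\{1,1/r\}$. Another proposal $(Y,U)$ beats it for at least one party when
\begin{equation}\label{eq:beat}
U<t\max\{a(Y),rb(Y)\}/\omega .
\end{equation}
For $t\le t_0$ the right side is at most $1$, so this event has probability $tm/\omega$. The contribution of the first batch to $J_{a,b}(y)/a(y)$ is therefore
\[
\frac N\omega\int_0^{t_0}(1-tm/\omega)^{N-1}dt=\frac{\psi(t_0m/\omega)}m .
\]
At least one party accepts a given batch with probability $\psi(\E_Q\max\{a,b\}/\omega)\le\psi(2/\omega)$. Summing the geometric series over batches and using $t_0m\ge1$ proves \eqref{eq:race}.

Finally, $\psi(1/\omega)=1-q$ and $\psi(2/\omega-1/\omega^2)=1-q^2$. Concavity gives
\[
\psi(2/\omega)\le\min\Big\{1,\frac{1-q^2}{1-1/(2\omega)}\Big\},
\]
and the lower bound in \eqref{eq:mem} follows. \qed

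\subsection{Proof of Proposition \ref{prop:wz}}\label{app:wz}
Now only the encoder's score must be at most $1$, and only the encoder rejects batches. The event \eqref{eq:beat} has probability at most $tm/\omega$ for every $t$. Hence
\[
\frac{J_{a,b}(y)}{a(y)}\ge\frac1{\psi(1/\omega)}\cdot\frac N\omega\int_0^{\min\{1,\omega/m\}}(1-tm/\omega)^{N-1}dt=\frac{\psi(m/\omega)}{m\,\psi(1/\omega)}.
\]
Inequality \eqref{eq:cond} still applies, since both indices are functions of $W$ for fixed $(x,z)$.

For compression, take $Q=Q_{Y'}\times\mathrm{Unif}[1{:}\mathcal V]$ and $Z=(X',V_A)$, where $V_A$ is the transmitted hash. Use the targets
\[
a_x(y',v)=\frac{dP_{Y'|X=x}}{dQ_{Y'}}(y'),\qquad b_{(x',v_A)}(y',v)=\mathcal V\,\ind\{v=v_A\}\frac{dP_{Y'|X'=x'}}{dQ_{Y'}}(y').
\]
At the selected point, $r=\mathcal V^{-1}2^{\imath(Y';X)-\imath(Y';X')}$. Averaging the bound $1/m\ge1/(1+r)$ gives the error probability. The batch index is geometric, so its unary code has mean length $1/\psi(1/\omega)\le1/(1-e^{-N/\omega})$. \qed

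\section{Analysis of GERS}
\subsection{Preliminaries}
For the analysis only, extend one batch by fresh points to a unit-rate Poisson process $(T_j,Y_j)_{j\ge1}$ with marks from $Q$. Let $K^\circ_a=\arg\min_{j\ge1}T_j/a(Y_j)$. The next lemma is a two-target version of the geometric law of this index \cite{LA}.

\begin{lemma}\label{lem:poisson}
Let $c(y')=\max\{a(y')/a(y),\,b(y')/b(y)\}$. Put $\gamma=\E_Qc=m/a(y)$ and $M=\E_Q\max\{1,c\}$. Then
\[
\Pr(K^\circ_a=K^\circ_b=k\mid Y_k=y)=\frac1M\Big(1-\frac\gamma M\Big)^{k-1}.
\]
\end{lemma}
\begin{proof}
Condition on $T_k=t$. A point $(t',y')$ beats point $k$ for at least one target when $t'<tc(y')$. The $k-1$ earlier points, taken without order, are i.i.d.\ with times uniform on $(0,t)$. Each fails to beat point $k$ with probability $\E_Q(1-c)_+=M-\gamma$. The number of later points that beat it is Poisson with mean $t\E_Q(c-1)_+=t(M-1)$. The required probability is thus
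\[
(M-\gamma)^{k-1}\int_0^\infty\frac{t^{k-1}e^{-t}}{(k-1)!}e^{-t(M-1)}dt=\frac{(M-\gamma)^{k-1}}{M^k}.\qedhere
\]
\end{proof}

Consider one round of GERS with target $a$, and let $\pi_a$ be the right side of \eqref{eq:accept}. Given the batch, $\pi_a$ is the probability that no later point $(t',y')$ has $t'<\Theta a(y')$. Equivalently, it is the conditional probability that the candidate equals $K^\circ_a$. Lemma \ref{lem:poisson} with $b=a$ therefore gives, for $j\le N$,
\begin{equation}\label{eq:round}
\Pr(\text{the round accepts index }j\mid Y_j=y)=a(y)\,p_a(y)(1-p_a(y))^{j-1}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:gers}}\label{app:gers}
\textbf{Exactness.} Let $z_i$ be the probability of reaching batch $i$, and put $\bar a_i=z_ia_i$ and $p_i=p_{a_i}$. Summing \eqref{eq:round} over $j$ shows that $\bar a_{i+1}=\bar a_i(1-p_i)^N$, and that batch $i$ contributes $\bar a_i-\bar a_{i+1}$ to the $Q$-density of the output. While $z_i>0$,
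\begin{equation}\label{eq:hazard}
p_i(y)\ge\frac1{1+a_i(y)}=\frac{z_i}{z_i+\bar a_i(y)}\ge\frac{z_i}{1+a(y)}.
\end{equation}
If $\inf_iz_i>0$, then $\bar a_i\to0$ pointwise. Dominated convergence then gives $z_i=\E_Q\bar a_i\to0$, a contradiction. So $z_i\to0$, the sampler terminates almost surely, and the output density telescopes to $a$.

\textbf{Runtime.} Let $\omega_i=\sup\bar a_i$ and $t_i=z_i/\omega_i\le1$. Since $p_i\ge t_i$, we have $\omega_{i+1}\le(1-t_i)^N\omega_i$ and $z_{i+1}\le(1-t_i)^Nz_i$. Bernoulli's inequality $(1-t)^{-N}\ge1+Nt/(1-t)$ gives $\psi(t)\ge Nt/(1+(N-1)t)$ on $[0,1]$. The potential $\Phi_i=\omega_i+(N-1)z_i$ therefore satisfies
\[
\Phi_i-\Phi_{i+1}\ge\Phi_i\psi(t_i)\ge Nz_i .
\]
Summing gives $N\sum_iz_i\le\Phi_1\le N-1+\omega$.

\textbf{Coding Cost.} Let $K_1=\lceil K/N\rceil$. By \eqref{eq:round}, given $Y_K=y$, the hazard rate of $K$ equals $p_i(y)$ at every index of batch $i$. The sum of the hazard rates up to and including $K$ has conditional mean $\sum_k\Pr(K=k\mid Y_K=y)=1$. By \eqref{eq:hazard}, this sum is at least $Kz_{K_1}/(1+a(y))$. So $\E[Kz_{K_1}\mid Y_K=y]\le1+a(y)$, and Jensen's inequality gives
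\[
\E\log K\le\E_P\log(1+a)+\sum_i(z_i-z_{i+1})\log\frac1{z_i}\le D_{KL}(P\|Q)+1+\log e .
\]
Here we used $\E_P\log(1+1/a)\le1$, and bounded the sum by $\int_0^1\log(1/z)\,dz$.

Averaging over $X$ gives $\E\log K\le I(X;Y)+2.45$. Every positive integer variable satisfies $H(K)\le\E\log K+\log(\E\log K+1)+1$ \cite{LEG}, and a prefix code adds at most one bit. Thus $R\le I(X;Y)+\log(I(X;Y)+3.45)+4.45$, which implies the claim. \qed

\subsection{Proof of Proposition \ref{prop:match}}\label{app:match}
Condition on the proposals and times of the first batch, and suppose that both candidates equal $k$. Since $U_1$ is shared, both parties accept with probability $\min\{\pi_a,\pi_b\}$. This is at least the conditional probability of $\{K_a^\circ=k\}\cap\{K_b^\circ=k\}$. Summing Lemma \ref{lem:poisson} over $k\le N$ gives
\[
J_{a,b}(y)\ge\gamma^{-1}\psi(\gamma/M).
\]
Let $\zeta\in[0,1]$ satisfy $\zeta c\le1$ everywhere. Then $\max\{1,c\}\le1+(1-\zeta)c$, so $M\le1+(1-\zeta)\gamma$. The function $\gamma\mapsto\psi(\gamma/(1+(1-\zeta)\gamma))$ is concave and vanishes at $0$, so its ratio to $\gamma$ is nonincreasing. Since $\gamma\le\gamma_0:=1/a(y)+1/b(y)$,
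\begin{equation}\label{eq:zeta}
\frac{J_{a,b}(y)}{a(y)}\ge\frac1m\,\psi\Big(\frac1{\gamma^{-1}+1-\zeta}\Big)\ge\frac1{1+r}\,\psi\Big(\frac1{\gamma_0^{-1}+1-\zeta}\Big).
\end{equation}
The choice $\zeta=0$, together with \eqref{eq:cond}, proves \eqref{eq:main}.

If $a,b\le\omega$, we may take $\zeta=\min\{a(y),b(y)\}/\omega$. For $\omega\ge4$,
\[
\gamma_0^{-1}+1-\zeta\le\frac{\omega\zeta}{1+\zeta}+1-\zeta=\frac\omega2-(1-\zeta)\Big(\frac{\omega}{2(1+\zeta)}-1\Big)\le\frac\omega2 .
\]
The right side of \eqref{eq:zeta} is then at least $\psi(2/\omega)/(1+r)$. \qed

\section{Converse Bounds}
Throughout this appendix, fix a pair of $N$-batch samplers with efficiency $\rho>0$.

\subsection{Test Targets}
Since $Q$ is nonatomic, there are functions $\xi_1,\xi_2,\dots$ of $y$ that are i.i.d.\ uniform under $Q$. A \emph{type} is a finitely supported distribution $\nu$ on $[0,\omega]$ with mean $1$ and $\kappa:=\nu((0,\omega])<1$. Its positive atoms are its \emph{levels}. Applying the quantile function of $\nu$ to $\xi_n$ gives a target $a^{(n)}$ with law $\nu$ under $Q$. Targets with different $n$ are independent under $Q$, whatever their types.

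We take weak limits in $n$ and use three standard facts. Bounded sequences in $L^2$ have weakly convergent subsequences. Weak limits preserve almost sure inequalities. An i.i.d.\ sequence of indicators converges weakly to its mean. Each argument involves finitely many sequences, and we pass to a common subsequence without changing notation.

\subsection{Converse in Proposition \ref{prop:mem}}\label{app:memconv}
Let both samplers be memoryless. For small $\eta>0$, use the type with $\nu(\eta)=\eta$ and $\nu(\omega)=(1-\eta^2)/\omega$. Let $D_n$ and $D'_n$ indicate that party $A$ and party $B$, respectively, accept the first batch under target $a^{(n)}$. Their means $\Delta_n,\Delta'_n$ are positive.

Give the parties the targets $a^{(n)}$ and $a^{(n')}$ with $n\ne n'$, and let $\mathcal E=\{a^{(n)}=\eta,\ a^{(n')}=\omega\}$. A match can occur only in the first batch that at least one party accepts. Also, the output of an accepted batch has the target distribution. With $\rho'=\rho\omega/(\omega+\eta)$, it follows that
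\[
\rho'P^A(\mathcal E)\le\Pr(K_A=K_B,\,Y_A\in\mathcal E)\le\frac{\Delta_nP^A(\mathcal E)}{\Delta_n+\Delta'_{n'}-\E D_nD'_{n'}} .
\]
Condition \eqref{eq:eff} is symmetric in the parties, so
\begin{equation}\label{eq:memkey}
\rho'\big(\Delta_n+\Delta'_{n'}-\E D_nD'_{n'}\big)\le\min\{\Delta_n,\Delta'_{n'}\}.
\end{equation}
In particular, $\Delta_n\ge\rho'\Delta'_1$ and $\Delta'_n\ge\rho'\Delta_1$ for $n\ge2$. The weak limits $D,D'$ therefore have $\mu:=\min\{\E D,\E D'\}>0$.

Acceptance requires a proposal in $\{a^{(n)}>0\}$. The indicators that the first batch contains one are i.i.d.\ in $n$ with mean $\psi(\kappa)$. So $D,D'\le\psi(\kappa)$, and hence $\E DD'\le\psi(\kappa)\mu$. Letting $n'\to\infty$ and then $n\to\infty$ in \eqref{eq:memkey} gives $\rho'(2-\psi(\kappa))\mu\le\mu$. Dividing by $\mu$ and letting $\eta\to0$ yields $\rho(1+q)\le1$. \qed

\subsection{Selection Profiles}
We now return to general $N$-batch samplers. For a party, a type $\nu$ and a level $\alpha$, define
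\[
f_n(k,\alpha)=\ind\{K(a^{(n)})=k,\ a^{(n)}(Y_k)=\alpha\}/\nu(\alpha).
\]
Exactness gives $\E\sum_kf_n(k,\alpha)=\alpha$ and $\E\sum_kf_n(k,\alpha)^2=\alpha/\nu(\alpha)$. Let $f(\cdot,\alpha)\ge0$ be a weak limit in the Hilbert space of sequences of functions of $W$, with squared norm $\E\sum_k(\cdot)^2$. We call $f$ a \emph{profile}. Taking limits in finite partial sums shows that
\begin{equation}\label{eq:mass}
\E\sum_kf(k,\alpha)\le\alpha .
\end{equation}
The \emph{survival sequence} of $f$ is
\[
\sigma_i=1-\sum_{k\le iN}\sum_\alpha\nu(\alpha)f(k,\alpha).
\]
It is the weak limit of $\ind\{K(a^{(n)})>iN\}$. Hence $\sigma_i$ is $\mathcal F_i$-measurable and $1=\sigma_0\ge\sigma_1\ge\dots\ge0$. Put $\sigma_\infty=\lim_i\sigma_i$.

\begin{lemma}\label{lem:inner}
Let $f$ be a profile of party $A$ and $f'$ a profile of party $B$, of types $\nu$ and $\nu'$. For all respective levels $\alpha,\beta$,
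\[
\E\sum_kf(k,\alpha)f'(k,\beta)\ge\rho\,\frac{\alpha\beta}{\alpha+\beta}.
\]
\end{lemma}
\begin{proof}
Take $n\ne n'$. The set on which the two targets equal $\alpha$ and $\beta$ has $Q$-measure $\nu(\alpha)\nu'(\beta)$. Integrating \eqref{eq:eff} over this set gives the inequality for $f_n$ and $f'_{n'}$. Let $n'\to\infty$ and then $n\to\infty$.
\end{proof}

The batch structure enters through the next lemma. For a finite set $S$ of pairs $(k,\alpha)$, let $w(S)=\sum_{(k,\alpha)\in S}\nu(\alpha)$. Let $S_k$ consist of its pairs with index $k$, and put
\[
H(S)=1-\prod_k(1-w(S_k)).
\]
For any $\lambda\ge1/(1-\kappa)$, we have $1-t\ge e^{-\lambda t}$ on $[0,\kappa]$. Thus
\begin{equation}\label{eq:H}
H(S)\le1-e^{-\lambda w(S)}.
\end{equation}

\begin{lemma}\label{lem:border}
Almost surely, for every $i\ge0$ and every finite $S$ whose indices all exceed $iN$,
\[
\sum_{(k,\alpha)\in S}\nu(\alpha)f(k,\alpha)\le\sigma_iH(S).
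\]
In particular, $f(k,\alpha)\le\sigma_i\le1$ whenever $k>iN$.
\end{lemma}
\begin{proof}
There are countably many pairs $(i,S)$, so fix one. Let $C_n=\ind\{K(a^{(n)})>iN\}$. Let $E_n$ indicate that $a^{(n)}(Y_k)=\alpha$ for some $(k,\alpha)\in S$. Then $\sum_S\nu(\alpha)f_n(k,\alpha)\le C_nE_n$.

The variable $C_n$ is $\mathcal F_i$-measurable. The $E_n$ are i.i.d.\ with mean $H(S)$ and depend only on $(Y_k)_{k>iN}$, which is independent of $\mathcal F_i$. Let $\phi$ be bounded and $\mathcal F_i$-measurable, and let $\chi$ be a bounded function of $(Y_k)_{k>iN}$. Then
\[
\E[\phi\chi C_nE_n]=\E[\phi C_n]\,\E[\chi E_n]\longrightarrow\E[\phi\sigma_i]\,\E[\chi]\,H(S)=\E[\phi\chi\,\sigma_iH(S)].
\]
The products $\phi\chi$ span a dense subspace of $L^2(\sigma(W))$. So $C_nE_n$ converges weakly to $\sigma_iH(S)$, and the inequality passes to the limit. The last assertion is the case of a singleton $S$.
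\end{proof}

We convert these linear constraints into quadratic ones by a standard rearrangement argument. Given positive weights $w_e$ on a countable set, write $x\prec F$ if $x_e\ge0$, the function $F\ge0$ is nonincreasing and integrable on $(0,\infty)$, and
\[
\sum_{e\in S}w_ex_e\le\int_0^{w(S)}F\qquad\text{for every finite }S,\quad\text{where }w(S)=\sum_{e\in S}w_e .
\]

\begin{lemma}\label{lem:rearr}
If $x\prec F$ and $x'\prec F'$ with the same weights, then $\sum_ew_ex_ex'_e\le\int_0^\infty FF'$.
\end{lemma}
\begin{proof}
By monotone convergence, assume that the set is finite. Let $x^*$ be the nonincreasing step function that takes each value $x'_e$ on an interval of length $w_e$ and is zero afterwards. Writing $x'$ as an integral of the indicators of its level sets gives $\sum_ew_ex_ex'_e\le\int Fx^*$.

The inequality $\int_0^tx^*\le\int_0^tF'$ holds at the ends of the steps. It extends to all $t$, because the left side is linear on each step and the right side is concave and nondecreasing. Decomposing $F$ into level sets now gives $\int Fx^*\le\int FF'$.
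\end{proof}

Restrict a profile to the indices $k\le iN$, where $i\le\infty$, and use the weights $\nu(\alpha)$. Its total mass is $1-\sigma_i$. By Lemma \ref{lem:border} at time $0$ and \eqref{eq:H}, the restriction satisfies $f\prec\lambda e^{-\lambda t}\ind\{e^{-\lambda t}>\sigma_i\}$. Lemma \ref{lem:rearr} then gives
\begin{equation}\label{eq:energy}
\sum_{k\le iN}\sum_\alpha\nu(\alpha)f(k,\alpha)^2\le\frac\lambda2(1-\sigma_i^2).
\end{equation}
Almost surely, these bounds hold for all $i$ simultaneously. We may therefore apply them at a random $i$.

\subsection{Proof of Inequality (\ref{eq:conv})}\label{app:large}
The upper bound on the loss follows from Proposition \ref{prop:match}. For the lower bound, party $A$ receives a target with half its mass at a high level and half at a low level. Good matching forces it to select the low level early. It then survives too rarely to match party $B$ at the high level in later batches.

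\textbf{Proof Step 1: Three types.} Let $\ell=\sqrt\omega\ge2$. Party $A$ uses the type with $\nu(\omega)=1/(2\omega)$ and $\nu(\ell)=1/(2\ell)$. Denote its profile by $u_k=f(k,\omega)$ and $v_k=f(k,\ell)$, and its survival sequence by $s_i$.

Party $B$ uses two types, each with a single level. The type with $\nu(\omega)=1/\omega$ has profile $g_k$ and survival sequence $\sigma_i$. The type with $\nu(\ell)=1/\ell$ has profile $h_k$.

For all three types we can take $\lambda=1/(1-1/\ell)\le1+2/\ell$. Lemma \ref{lem:inner} gives
\begin{equation}\label{eq:three}
\E\sum_k\frac{u_kg_k}\omega\ge\frac\rho2,\qquad
\E\sum_k\frac{v_kh_k}\ell\ge\frac\rho2,\qquad
\E\sum_k\frac{v_kg_k}\ell\ge\frac\rho{1+1/\ell}\ge\rho-\frac1\ell .
\end{equation}

\textbf{Proof Step 2: A cut between batches.} Let $i_*$ be the first $i$ with $\sigma_i\le1/2$, or $\infty$ if there is none. Put $\sigma=\sigma_{i_*}$ and $s=s_{i_*}$. Call an index $k$ \emph{early} if $k\le i_*N$, and \emph{late} otherwise.

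If $i_*<\infty$, Lemma \ref{lem:border} applied to batch $i_*$ gives $\sigma\ge\sigma_{i_*-1}(1-1/\omega)^N\ge\frac12(1-1/\omega)^N$. If $i_*=\infty$, then $\sigma\ge1/2$. In both cases,
\begin{equation}\label{eq:sigma}
\sigma^2\ge\tfrac14(1-2/\omega)^N .
\end{equation}

\textbf{Proof Step 3: The low level is selected early.} Let $V=\sum_{\rm late}v_k/\ell$. We have $g_k\le1$ for all $k$, and $g_k\le1/2$ for late $k$. By \eqref{eq:mass} and the third inequality in \eqref{eq:three}, $\rho-1/\ell\le1-\E V/2$. That is,
\begin{equation}\label{eq:V}
\E V/2\le1-\rho+1/\ell .
\end{equation}

\textbf{Proof Step 4: Late matches at the high level.} Give each late index the weight $1/\omega$. For a finite set $S$ of late indices, Lemma \ref{lem:border} and \eqref{eq:H} give
\[
\sum_S\frac{u_k}\omega\le2s\big(1-e^{-\lambda|S|/(2\omega)}\big),\qquad
\sum_S\frac{g_k}\omega\le\sigma\big(1-e^{-\lambda|S|/\omega}\big).
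\]
So $u\prec s\lambda e^{-\lambda t/2}$ and $g\prec\sigma\lambda e^{-\lambda t}$ on the late indices. By Lemma \ref{lem:rearr},
\begin{equation}\label{eq:late}
\sum_{\rm late}\frac{u_kg_k}\omega\le\frac23\lambda s\sigma .
\end{equation}

\textbf{Proof Step 5: Combining the bounds.} We apply $xx'\le(x^2+x'^2)/2$, followed by \eqref{eq:energy}, \eqref{eq:late} and $v_k\le1$:
\begin{align*}
\sum_k\frac{u_kg_k}\omega+\sum_k\frac{v_kh_k}\ell
&\le\sum_{\rm early}\Big(\frac{u_k^2}{2\omega}+\frac{v_k^2}{2\ell}\Big)+\sum_{\rm early}\frac{g_k^2}{2\omega}+\sum_k\frac{h_k^2}{2\ell}+\sum_{\rm late}\frac{u_kg_k}\omega+\sum_{\rm late}\frac{v_k^2}{2\ell}\\
&\le\lambda\Big[\frac{1-s^2}2+\frac{1-\sigma^2}4+\frac14+\frac23s\sigma\Big]+\frac V2\\
&=\lambda\Big[1-\frac12\Big(s-\frac{2\sigma}3\Big)^2-\frac{\sigma^2}{36}\Big]+\frac V2\\
&\le1+\frac2\ell-\frac{\sigma^2}{36}+\frac V2 .
\end{align*}
By \eqref{eq:three}, the left side has expectation at least $\rho$. Using \eqref{eq:sigma} and \eqref{eq:V}, we obtain
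\[
2(1-\rho)\ge\frac1{144}\Big(1-\frac2\omega\Big)^N-\frac3{\sqrt\omega},
\]
which implies the lower bound in \eqref{eq:conv}. \qed

\subsection{Proof of Inequality (\ref{eq:small})}\label{app:small}
The lower bound follows from \eqref{eq:race}, since $\psi(2/\omega)\le2\psi(1/\omega)$. The upper bound is trivial for $N\ge\omega$, so let $N<\omega$ and $\ell=\sqrt{N\omega}$.

For $\eta\in(0,1)$, give both parties the type with $\nu(\ell)=(1-\eta)/\ell$ and $\nu(\omega)=\eta/\omega$. Let $f,f'$ be their profiles and $\sigma_i,\sigma'_i$ their survival sequences. Put $d_i=\sigma_{i-1}-\sigma_i$ and $d'_i=\sigma'_{i-1}-\sigma'_i$. For $k$ in batch $i$, Lemma \ref{lem:border} gives $f(k,\omega)\le\sigma_{i-1}$ and $f'(k,\omega)\le\sigma'_{i-1}$. It also gives $d_i\le N\kappa\le N/\ell$. Applying Lemma \ref{lem:inner} twice,
\begin{align*}
\frac{2(1-\eta)\rho}{1+\ell/\omega}
&\le\E\sum_k\nu(\ell)\big[f(k,\ell)f'(k,\omega)+f'(k,\ell)f(k,\omega)\big]
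\le\E\sum_i\big(d_i\sigma'_{i-1}+d'_i\sigma_{i-1}\big)\\
&=\E\sum_i\big(\sigma_{i-1}\sigma'_{i-1}-\sigma_i\sigma'_i+d_id'_i\big)\le1+\frac N\ell .
\end{align*}
Since $\ell/\omega=N/\ell=\sqrt{N/\omega}$, letting $\eta\to0$ completes the proof. \qed

\end{document}
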